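\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem Statement}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Optimal $k$-Leader Selection on Trees in Smoothed Polynomial Time,\\ and the Limits of Exact Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exact selection of $k$ leaders that minimize the total steady-state variance of a noisy consensus network. Patterson, McGlohon, and Dyagilev solved this problem in polynomial time on paths and rings and asked about other topologies. We give an algorithm for all trees that never returns a suboptimal set. It runs in polynomial time with high probability whenever the link weights are independent and have polynomially bounded densities on $(0,1]$. The same guarantee holds for every fixed treewidth if the random parameters are instead the agents' disturbance intensities or the leaders' inverse gains, with the other weights in a polynomial range. In these two models, no minor-closed class of unbounded treewidth admits such an algorithm unless NP${}={}$ZPP. The randomness is needed: with unit weights, the problem is NP-hard on trees of maximum degree three. Finally, for worst-case weights, we classify every graph class closed under connected subgraphs and homeomorphism as polynomial or NP-hard.
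\end{abstract}

\section{INTRODUCTION}
In a leader-follower consensus network, a few agents hold reference values, and the others steer by noisy measurements of their neighbors. The coherence of the formation is measured by the total steady-state variance of the agents' errors, which depends strongly on where the leaders are~\cite{BH06,PB10}. The \emph{$k$-leader selection problem} asks for the $k$ leaders that make this variance smallest.

Much is known about approximate solutions, obtained by convex relaxation~\cite{LFJ14}, greedy selection~\cite{CBP14,Li19}, or column subset selection with additional leaders~\cite{YB26}. Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS12} study the same objective for Gaussian free fields and give a fully polynomial approximation scheme for graphs of bounded treewidth. Less is known about optimal solutions. Patterson, McGlohon, and Dyagilev~\cite{PMD14} asked when they can be found efficiently and gave polynomial-time algorithms for weighted paths and rings. The problem is NP-hard on regular graphs~\cite{MS12,Li19}. On trees, optimal leaders have been identified for $k=1$~\cite{P14} and, in perfect $M$-ary trees, for $k=2$~\cite{PYZ17}. The dynamic program for the $k$-median problem on trees~\cite{KH79} does not carry over, because one follower can be influenced by arbitrarily many leaders.

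We show that trees can be solved exactly in smoothed polynomial time~\cite{ST04,BV06}. Let an adversary choose the tree, the budget $k$, and for each link a density on $(0,1]$ bounded by $\phi$, and let the weights be drawn independently. Our algorithm finds and certifies an optimal set, and with probability at least $1-\eta$ its running time is polynomial in $n$, $\phi$, and $1/\eta$ (Theorem~\ref{main.thm}). The case $\phi=1$ is the weight distribution used in the experiments of~\cite{PMD14}. Large $\phi$ describes a small perturbation of arbitrary weights. If the perturbation acts on the agents' disturbance intensities or on the leaders' inverse gains, the result extends to every fixed treewidth. It does not extend to planar graphs unless NP${}={}$ZPP (Theorem~\ref{planar.thm}).

We then show that, without perturbation, little beyond~\cite{PMD14} is possible. Paths and rings are the connected graphs of maximum degree at most two. At degree three, the problem is NP-hard even with no cycles and no weights (Theorem~\ref{unit.thm}). For worst-case weights, consider any class closed under connected subgraphs and homeomorphism. The problem is polynomial if the graphs in the class are assembled from a bounded number of paths, and it is NP-hard otherwise (Theorem~\ref{class.thm}).

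Our algorithm follows the plan that Beier and V\"ocking~\cite{BV06} developed for linear objectives from the isolation lemma~\cite{MVV87}: a random instance has a noticeable gap between its two best solutions, so an approximation scheme finds the optimum. The scheme we use is a variant of the one in~\cite{MS12}. The difficulty is that coherence is nonlinear in the link weights, and no link weight belongs to any one leader. Our key lemma shows that, on a tree and for $k\ge2$, distinct nearly optimal sets must have noticeably different gradients. For Theorem~\ref{unit.thm}, we borrow from~\cite{BGGS20} the idea of building exponentially precise gadgets from contracting maps. A contrast like that in Theorem~\ref{class.thm} is known for maximum-entropy sampling~\cite{AL23,O24}.

Section~\ref{problem.sec} sets up the model. Section~\ref{algorithm.sec} presents and analyzes the algorithm, Section~\ref{limits.sec} gives the lower bounds and the classification, and Section~\ref{conclusion.sec} concludes. Three technical lemmas are proved in the appendix.

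\section{Problem Formulation}\label{problem.sec}

\subsection{System Model}
The network is a connected simple graph $G=(V,E)$ with $n$ nodes. Measurements over link $e$ are corrupted by white noise of intensity $\nu_e>0$, which we call the \emph{link weight}. Let $L$ be the Laplacian with conductances $1/\nu_e$. The leaders $S\neq\emptyset$ have zero error, and the error of a follower $i$ evolves as
\[
\dot x_i=-\frac{1}{L_{ii}}\sum_{j:(i,j)\in E}\frac{x_i-x_j+\epsilon_{ij}}{\nu_{ij}},
\]
where the noise processes $\epsilon_{ij}$ are independent. The total steady-state variance is $\frac12\tr(L_{ff}^{-1})$, where $L_{ff}$ is the restriction of $L$ to the followers~\cite{BH06,CBP14}.

\subsection{Performance Measure}
We view link $e$ as a resistor of resistance $\nu_e$. Give each node a \emph{mass} $w_v>0$, and tie each leader $u$ to ground through a resistance $\mu_u\ge0$. With $\Omega(v,S)$ the effective resistance from $v$ to ground, define
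\[
F(S)=\sum_{v\in V}w_v\,\Omega(v,S).
\]
The \emph{standard model} has $w\equiv1$ and $\mu\equiv0$, so that $F(S)=\tr(L_{ff}^{-1})$. General masses arise for the dynamics $\dot x=-L_{ff}x+d$ with independent disturbances of intensities $w_v$, where the total variance is $F/2$. Positive $\mu$ gives the objective for noise-corrupted leaders with gains $1/\mu_u$~\cite{LFJ14}.

We use standard facts about electrical networks~\cite{LP16}. A \emph{shunt} is a conductance to ground. Let $\Gamma_{xy}$ be the potential at $x$ when unit current is injected at $y$. The matrix $\Gamma$ is positive semidefinite and entrywise nonnegative, and $\Gamma_{vv}=\Omega(v,S)$. Grounding one more node $v$ changes it to
\begin{equation}\label{ground.eq}
\Gamma^{v}_{xy}=\Gamma_{xy}-\Gamma_{xv}\Gamma_{vy}/\Gamma_{vv}.
\end{equation}
By Thomson's principle, $F(S)$ is concave in each resistance. Its derivative with respect to a resistance is $\sum_v w_vi_v^2$, where $i_v\in[-1,1]$ is the current in that resistor under unit injection at $v$.

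Let $P\subsetneq V$, let $X\subseteq V\setminus P$ contain all outside neighbors of $P$, and fix the leaders in $P$. Their \emph{signature} $(A,B,C)$ is defined as follows.
\begin{itemize}
\item $A$ is the contribution of $P$ to $F$ when $X$ is grounded.
\item $B_{xy}=\sum_{v\in P}w_v\psi^x_v\psi^y_v$, where $\psi^x$ is the potential with $x$ held at $1$ and the rest of $X$ at $0$.
\item $C$ is the network of links and shunts on $X$ obtained by eliminating $P$ (a Schur complement).
\end{itemize}
For any choice of the other leaders, block inversion gives
\begin{equation}\label{elim.eq}
F=A+\sum_{x,y\in X}B_{xy}\Gamma_{xy}+\sum_{v\notin P}w_v\Gamma_{vv},
\end{equation}
where $\Gamma$ may be computed with $P$ replaced by $C$. If $X=\{x\}$, then $P$ acts as a shunt $c$ and an additional mass $B$ at $x$.

\subsection{The $k$-Leader Selection Problem}
\begin{problem}
Given a network and $1\le k<n$, find a set $S$ of $k$ nodes that attains $F^*=\min_{|S|=k}F(S)$.
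\end{problem}

Adding a leader never increases $F$, so smaller sets need not be considered.

We call an instance \emph{$\phi$-smooth in $\nu$}, in $w$, or in $\mu$ if the parameters of that kind are independent random variables on $(0,1]$ with densities at most $\phi$, and all other nonzero parameters are fixed in $[1/\phi,1]$. Algorithms read the binary expansions of the parameters one bit at a time. As in~\cite{BV06}, an algorithm runs in \emph{smoothed polynomial time} if it never gives a wrong answer and, for every $\eta\in(0,1)$, halts within $(n\phi/\eta)^{O(1)}$ bit operations with probability at least $1-\eta$.

\section{Leader Selection Algorithm}\label{algorithm.sec}

\subsection{Approximate Selection}
We need a version of the scheme in~\cite{MS12} that allows masses, leader resistances, and a forbidden node.

\begin{lemma}\label{fptas.lem}
Fix $\kappa$. Given a network of treewidth at most $\kappa$ with rational parameters, a set $Y$ of at most one node, and $\eps\in(0,1]$, one can find a $k$-set disjoint from $Y$ whose cost is within a factor $1+\eps$ of the best such set. The time is polynomial in the input length and $1/\eps$.
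\end{lemma}
\begin{proof}
Compute a nice tree decomposition~\cite{B96} with $m=O(n)$ bags and a nonempty root bag. For a bag $X$, let $P$ be the set of nodes that occur only strictly below it. Working upward, we store a list of subsets of $P\setminus Y$. At a join bag we form all unions from the two lists. At a forget bag we extend each set in the one or two permitted ways.

We then group the sets by size and by the entries of $B$ and the conductances of $C$, with nonzero values rounded down to powers of $1+\eps'$, where $\eps'=\eps/(4m)$. From each group we keep one set with least $A$. The $O(\kappa^2)$ rounded quantities are rationals of polynomial bit length, so the number of groups is polynomial. At the root we try all permitted completions within the root bag.

Suppose a set is replaced by its representative inside a complete solution. Conductances change by at most a factor $1+\eps'$, so $\Gamma'\preceq(1+\eps')\Gamma$ outside $P$. Since $\Gamma'$ is entrywise nonnegative and $B\succeq0$,
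\[
\tr(B'\Gamma')\le(1+\eps')\tr(B\Gamma')\le(1+\eps')^2\tr(B\Gamma).
\]
By (\ref{elim.eq}), $F$ grows by at most a factor $(1+\eps')^2$. Starting from an optimal solution and making this replacement at each bag in turn, we reach a solution that the algorithm examines. The total loss is at most $(1+\eps')^{2m}\le1+\eps$.
\end{proof}

\subsection{Exact Selection}
Write $\textsc{Approx}(Y,\eps)$ for the procedure of Lemma~\ref{fptas.lem}. Algorithm~\ref{exact.alg} raises the precision until it can certify that every one of its chosen leaders is indispensable.

\begin{algorithm}
\caption{Exact $k$-leader selection.}\label{exact.alg}
\begin{algorithmic}
\For{$j=0,1,2,\ldots$}
\State $\eps\gets2^{-j}$
\State Truncate all parameters to $j+3$ significant bits
\State $\tilde F\gets$ objective of the truncated instance
\State $S\gets\textsc{Approx}(\emptyset,\eps)$, applied to $\tilde F$
\State $S_v\gets\textsc{Approx}(\{v\},\eps)$ for each $v\in S$
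\If{$\tilde F(S_v)>(1+\eps)^2\tilde F(S)$ for all $v\in S$}
\State \textbf{return} $S$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Isolation of the Optimal Set}
We first show that nearly optimal solutions of a random instance have nearly the same gradient.

\begin{lemma}\label{isolate.lem}
Let $\theta_1,\ldots,\theta_m$, with $m\le n$, be independent with densities at most $\phi$ on $(0,1]$. Let $\{f_S\}$ be finitely many functions of $\theta$, and let $f=\min_Sf_S$. Suppose that, as any one variable ranges over $(0,\infty)$, each $f_S$ is concave and differentiable with derivative in $[0,n]$. For $h\in(0,1)$ and $\Delta>0$, the following event has probability at most $2\phi n^2h/\Delta$: there exist $i,S,T$ with $\theta_i>h$ and
\[
f_S,f_T\le f+h\Delta/4,\qquad \partial_if_S-\partial_if_T\ge\Delta .
\]
\end{lemma}
\begin{proof}
Fix all variables except $x=\theta_i$. The function $f$ is concave, so $D(x)=2f(x)-f(x-h)-f(x+h)\ge0$. Write $D(x)=u(x)-u(x+h)$, where $u(x)=f(x)-f(x-h)\in[0,nh]$. Then
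\[
\int_h^1D=\int_h^{2h}u-\int_1^{1+h}u\le nh^2 .
\]
Concavity gives $f(x-h)\le f_S(x)-h\,\partial_if_S$ and $f(x+h)\le f_T(x)+h\,\partial_if_T$. Hence the event for index $i$ implies $D(x)\ge h\Delta/2$. By Markov's inequality this has probability at most $2\phi nh/\Delta$. We sum over $i$.
\end{proof}

In the opposite direction, on a tree the gradient with respect to the link weights identifies a nearly optimal set. This statement is deterministic.

\begin{lemma}\label{separate.lem}
Consider the standard model on a tree with $\nu_e\in[a,1]$, $a>0$, and $k\ge2$. Let $S\ne T$ be $k$-sets of cost at most $F^*+a^2/(2n)$. Then some link $e$ satisfies
\[
|\partial_eF(S)-\partial_eF(T)|\ge a^2/n^6,
\]
where $\partial_e=\partial/\partial\nu_e$.
\end{lemma}
\begin{proof}
Root the tree, and choose $v\in S\triangle T$ with no proper descendant in $S\triangle T$. Since $|S\triangle T|\ge2$, $v$ is not the root. We may assume $v\in S\setminus T$.

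\emph{Case 1: some proper descendant of $v$ is a leader.} Let $T'=T\cup\{v\}$. The sets $S$ and $T'$ both contain $v$ and agree below it, so $\partial_eF(S)=\partial_eF(T')$ for every link $e$ below $v$. Let $\psi$ be the potential that equals $1$ at $v$ and $0$ on $T$, and let $c\le n/a$ be the total current leaving $v$. By (\ref{ground.eq}),
\[
F(T)-F(T')=\frac1c\sum_u\psi_u^2 .
\]
A path of resistance at most $n$ joins $v$ to a leader below it, so current at least $1/n$ enters the subtree. Some link $e$ of the subtree that ends at a leader therefore carries current $i\ge1/n^2$.

Increasing $\nu_e$ weakens a connection to ground, so by the maximum principle no $\psi_u$ decreases. Moreover $\partial_ec=-i^2$. Since $\sum_u\psi_u^2\ge1$,
\[
\partial_eF(T)-\partial_eF(S)\ge i^2/c^2\ge a^2/n^6 .
\]

\emph{Case 2: no proper descendant of $v$ is a leader.} Let $e$ join $v$ to its parent $u$, and let the subtree of $v$ have $n_v$ nodes. It contains no node of $T$, so $\partial_eF(T)=n_v$. If $u\in S$, then $\partial_eF(S)=0$ and we are done.

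Otherwise, eliminate all nodes outside the subtree except $u$, with leaders $S\setminus\{v\}\neq\emptyset$. This leaves a shunt $c\ge1/n$ and some total mass $B$ at $u$. For one constant $A$ that does not depend on $\nu_e$,
\begin{align*}
F(S)&=A+B\nu_e/(1+c\nu_e),\\
F((S\setminus\{v\})\cup\{u\})&=A+n_v\nu_e .
\end{align*}
Because $S$ is nearly optimal, $B/(1+c\nu_e)\le n_v+a/(2n)$. Hence
\[
\partial_eF(S)=\frac{B}{(1+c\nu_e)^2}\le\frac{n_v+a/(2n)}{1+a/n}\le n_v-\frac{a}{4n},
\]
and $a/(4n)\ge a^2/n^6$.
\end{proof}

\subsection{Algorithm Analysis}
\begin{theorem}\label{main.thm}
An optimal set of $k$ leaders can be found in smoothed polynomial time, with $k$ part of the input, in each of the following cases.
\begin{enumerate}
\item[(a)] $G$ is a tree, the model is standard, and the instance is $\phi$-smooth in $\nu$.
\item[(b)] $G$ has treewidth at most a fixed $\kappa$, $\mu\equiv0$, and the instance is $\phi$-smooth in $w$.
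\item[(c)] $G$ has treewidth at most a fixed $\kappa$, and the instance is $\phi$-smooth in $\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (a) with $k=1$, a centroid is optimal for all link weights~\cite{KH79,P14}. Otherwise we run Algorithm~\ref{exact.alg}.

\emph{Correctness.} The objective is monotone in every parameter. It is homogeneous of degree one in the resistances and also in the masses. Truncation changes each parameter by at most a factor $1+\eps/4$, so $\tilde F\le F\le(1+\eps)\tilde F$. Suppose $S$ is returned. Any other $k$-set $T$ omits some $v\in S$, and so
\[
F(T)\ge\tilde F(T)\ge\frac{\tilde F(S_v)}{1+\eps}>(1+\eps)\tilde F(S)\ge F(S).
\]

\emph{Gap.} Set
\[
a=\frac{\eta}{2\phi n},\quad \Delta=\frac{a^3}{n^6},\quad h=\frac{\eta\Delta}{4\phi n^2},\quad \gamma=\frac{h\Delta}{4}.
\]
There are at most $n$ random parameters, so with probability at least $1-\eta/2$ all nonzero parameters are at least $a>h$. Assume this, and let $S\ne T$ be $k$-sets of cost at most $F^*+\gamma$. We claim that their derivatives with respect to some random parameter differ by at least $\Delta$.

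In case (a) this follows from Lemma~\ref{separate.lem}. In the other cases take $v\in S\setminus T$. In case (b), the derivative in $w_v$ is $0$ for $S$ and $\Omega(v,T)\ge a/n$ for $T$. In case (c), the derivative in $\mu_v$ is $0$ for $T$. For $S$, a unit injection at $v$ sends current at least $1/(1+(n-1)/a)\ge a/n$ through $\mu_v$, so the derivative is at least $a^3/n^2$.

In all three cases $F$ satisfies the hypotheses of Lemma~\ref{isolate.lem}, which bounds the probability of such a pair by $\eta/2$. Thus, with probability at least $1-\eta$, all nonzero parameters are at least $a$ and only one $k$-set has cost at most $F^*+\gamma$.

\emph{Running time.} Assume this event, and let $\eps<\gamma/(7n^2)$. Since $F^*\le n^2$, we have $(1+\eps)^3F^*<F^*+\gamma$. The set $S$ computed in this round has $F(S)\le(1+\eps)^2F^*$, so it is the optimal set. Each $S_v$ is different from it, and therefore
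\[
\tilde F(S_v)\ge\frac{F^*+\gamma}{1+\eps}>(1+\eps)^2\tilde F(S).
\]
The algorithm halts by this round. It has read $O(\log(n\phi/\eta))$ bits of each parameter, and Lemma~\ref{fptas.lem} gives the time bound.
\end{proof}

\section{Limits of Exact Selection}\label{limits.sec}

\subsection{Smooth Instances on Planar Graphs}
\begin{theorem}\label{planar.thm}
Unless NP${}={}$ZPP, none of the three models in Theorem~\ref{main.thm} admits a smoothed polynomial-time algorithm on planar graphs. Under the same assumption, in models (b) and (c) a minor-closed class admits such an algorithm if and only if it has bounded treewidth.
\end{theorem}
\begin{proof}
We check that the reduction of~\cite{MS12,Li19} survives perturbation. Vertex cover is NP-complete on cubic planar graphs~\cite{GJ79}. In the standard model with unit weights, a vertex cover of size $k$ has cost $(n-k)/3$. Any other $k$-set leaves two adjacent followers, each with $\Omega\ge3/8$, and costs at least $1/12$ more.

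Let $\phi\in[100n,200n)$ be a power of two. Draw the $\nu_e$ or the $w_v$ uniformly from $[1-1/\phi,1]$, or draw the $\mu_v$ uniformly from $(0,1/\phi]$. By Thomson's principle, each $F(S)$ increases by at most $n/\phi$, and it remains at least $1-2/\phi$ times its old value. Covers still cost less than $(n-k)/3+1/24$, and all other sets cost more. A smoothed polynomial-time algorithm would thus put vertex cover in ZPP.

A minor-closed class of unbounded treewidth contains all planar graphs~\cite{RS86}, which gives the second statement.
\end{proof}

\subsection{Trees with Unit Weights}
From here on the model is standard. We reduce from \textsc{Partition}~\cite{GJ79}: given positive integers $\alpha_1,\ldots,\alpha_m$ of total bit length $s$, decide whether $\sum_I\sigma_I\alpha_I=0$ for some signs $\sigma_I$. We may assume that $s$ is sufficiently large.

The tree will contain a row of switches, each with two almost equally good leader positions. We tune exponentially small asymmetries so that first-order effects cancel and second-order effects produce $(\sum_I\sigma_I\alpha_I)^2$. Set
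\begin{gather*}
t=s^5,\quad k=(2t+1)^2,\quad N=k^{10},\quad M=N^3,\\
\Lambda=2^{s^3},\quad \delta=2^{-s^4},\quad c^*=2/(5N).
\end{gather*}
We use the following unweighted gadgets.
\begin{itemize}
\item A \emph{lump} is a balanced binary tree attached by one edge at its root. Without leaders, it acts as a mass equal to its size.
\item An \emph{anchor} is a path $z_0,\ldots,z_N$ with two lumps of size $M$ at $z_0$ and one at $z_1$. Its \emph{center} is $z_0$.
\item A \emph{tuner} is a path from a root $j_0$ through junctions $j_1,\ldots,j_t$, where $j_{i-1}$ and $j_i$ are at distance $d_i\in[N,3N]$. Each junction is the end $z_N$ of its own anchor. The node following $j_{i-1}$ carries a lump of size $b_i$, where $b_1=M+O(N^2)$ and $0\le b_i\le100$ for $i>1$.
\item A \emph{switch} has a \emph{center} $o$ adjacent to two \emph{poles} $x^+$ and $x^-$. Each pole carries a lump of size $M$ and is the root of a tuner.
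\end{itemize}
The tree has spine nodes $p_{-t},\ldots,p_t$, with consecutive ones joined by paths of length $10N$. A path of length $N$ joins $p_i$ to the center $o_i$ of a switch. The tree has maximum degree three and $O(kM)=s^{O(1)}$ nodes. It contains exactly $k$ anchors and switches in total.

For a sign vector $\sigma$, let $S_\sigma$ consist of all anchor centers and the poles $x_i^{-\sigma_i}$.

\begin{lemma}\label{tuner.lem}
Given rationals $\hat c\in[\frac1{3N},\frac1{2N}]$ and $\hat B\in[M-1,M+1]$, one can construct in polynomial time a tuner that, with leaders at its anchor centers, has $|c-\hat c|\le2^{-t}$ and $|B-\hat B|\le2^{-t}$ at its root.
\end{lemma}

\begin{lemma}\label{force.lem}
If all tuners come from Lemma~\ref{tuner.lem}, every optimal $k$-set has the form $S_\sigma$.
\end{lemma}

Under $S_\sigma$, eliminate the tuners and lumps at all poles. The resulting constant $A$ does not depend on $\sigma$. What remains is a \emph{ladder}, in which $o_i$ has a unit shunt and is adjacent to the follower pole $q_i=x_i^{\sigma_i}$.

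In the \emph{nominal ladder}, each $q_i$ has shunt $c^*$ and mass $2M+1$, and all other masses are $1$. Let $W$ be its diagonal mass matrix, and let $H=\Gamma W\Gamma$. Using the subscript $i$ for $q_i$, define
\[
\beta_i=H_{ii}/\Gamma_{ii},\qquad K_{ij}=\Gamma_{ij}H_{ij}-\tfrac12\Gamma_{ij}^2(\beta_i+\beta_j).
\]
These rationals are computable in polynomial time, and $K_{ii}=0$.

\begin{lemma}\label{ladder.lem}
There are numbers $\lambda,\tau\in[N^{-O(1)},N^{O(1)}]$ and a root $\rho\in[\frac1{144},\frac1{100}]$ of an explicit rational quadratic with the following property. With $J(d)=\rho^d(\tau+d)$, for $0\le i<j\le2s^2$,
\[
|K_{ij}-\lambda J(j-i)|\le N^{O(1)}2^{-t/2}.
\]
\end{lemma}

The interaction between switches decays with distance, whereas \textsc{Partition} needs all pairs to interact equally. We undo the decay by locking switches together in groups of five.

\begin{theorem}\label{unit.thm}
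Deciding whether $F^*$ is at most a given rational number is NP-complete on trees of maximum degree three with all $\nu_e=1$.
\end{theorem}
\begin{proof}
Membership in NP is clear. We will choose numbers $u_i=O(\Lambda)$ that vanish outside $0\le i\le2s^2$. By Lemma~\ref{tuner.lem}, we give the pole $x_i^\pm$ a tuner with $(c,B)$ within $O(2^{-t})$ of
\[
(c^*\pm\delta u_i,\ M\pm\delta\beta_iu_i).
\]

\emph{Expansion.} Let $Z$ and $Z'$ be diagonal, with entries $z_i=\delta\sigma_iu_i$ and $\beta_iz_i$ at $q_i$ and zeros elsewhere. Up to an error $N^{O(1)}2^{-t}$,
\[
F(S_\sigma)=A+\tr\big((W+Z')(\Gamma^{-1}+Z)^{-1}\big).
\]
The first-order term is $\sum_iz_i(\beta_i\Gamma_{ii}-H_{ii})=0$. The second-order term is
\[
\tr(HZ\Gamma Z)-\tr(Z'\Gamma Z\Gamma)=\sum_{i,j}K_{ij}z_iz_j .
\]
The remainder is at most $N^{O(1)}(\delta\Lambda)^3$, since $\|\Gamma\|$, $\|W\|$, and the $\beta_i$ are at most $N^{O(1)}$. By Lemma~\ref{ladder.lem}, for a constant $F_0$,
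\begin{equation}\label{quad.eq}
F(S_\sigma)=F_0+2\lambda\delta^2Q(\sigma)+O(\delta^22^{-s}),
\end{equation}
where $Q(\sigma)=\sum_{i<j}\sigma_i\sigma_ju_iu_jJ(j-i)$.

\emph{Choice of $u$.} For $I=1,\ldots,m$, let block $I$ consist of the five consecutive indices that start at $I(s+5)$. Set $u_i=0$ outside the blocks. With $\xi=\rho+1/\rho$, let
\[
(\pi_0,\ldots,\pi_4)=(1,\,-2\xi,\,\xi^2+2,\,-2\xi,\,1).
\]
These are the coefficients of $(x-\rho)^2(x-1/\rho)^2$. Hence, on any five consecutive indices, $\pi$ is orthogonal to the four sequences $\rho^{\pm i}$ and $i\rho^{\pm i}$.

On block $I$ put $u=\Lambda\pi+y$, where $y$ is supported on the first four indices and is chosen so that
\begin{equation}\label{moment.eq}
\sum_{i\in I}u_i\rho^{\pm i}=\alpha_I,\qquad \sum_{i\in I}i\,u_i\rho^{\pm i}=0 .
\end{equation}
This is a confluent Vandermonde system for $y$ with the well-separated nodes $\rho$ and $1/\rho$. It has a unique solution, of norm $2^{O(s^2)}$, which can be computed to any polynomial number of bits in polynomial time.

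Suppose $\sigma$ has a constant value $\sigma_I$ on each block. By (\ref{moment.eq}), two blocks $I<I'$ contribute exactly $\tau\sigma_I\sigma_{I'}\alpha_I\alpha_{I'}$ to $Q$. The terms within blocks are constant. Thus, for a constant $Q_0$,
\begin{equation}\label{locked.eq}
Q(\sigma)=Q_0+\frac\tau2\Big(\sum_I\sigma_I\alpha_I\Big)^2 .
\end{equation}

\emph{Locking.} Put $\omega_{ij}=-\pi_i\pi_jJ(|i-j|)$ on $\{0,\ldots,4\}$. Reversing the signs on a nonempty proper subset raises $\sum_{i<j}\sigma_i\sigma_j\pi_i\pi_jJ(j-i)$ by twice the $\omega$-weight of the corresponding cut. We claim that every cut has weight at least $\tau$.

The negative weights are $\omega_{02},\omega_{13},\omega_{24},\omega_{04}$. Their absolute values sum to at most $7(\tau+2)$, because $\xi\rho=1+\rho^2$. On the other hand, $\omega_{12}=\omega_{23}\ge10^4(\tau+1)$. This settles all cuts that split $\{1,2,3\}$.

By orthogonality, $\sum_j\pi_jJ(j)=0$. So the cut around $\{0\}$ has weight $J(0)=\tau$, and by symmetry so does the cut around $\{4\}$. The cut around $\{0,4\}$ has weight $2\tau-2\omega_{04}\ge2\tau$. This proves the claim.

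A block on which $\sigma$ is not constant therefore raises its internal contribution to $Q$ by at least $2\tau\Lambda^2-\Lambda2^{O(s^2)}$. Distinct blocks are at least $s$ apart, so for any $\sigma$ the terms between blocks total at most $\Lambda^2N^{O(1)}2^{-s}$ in absolute value. Hence such a $\sigma$ exceeds every value in (\ref{locked.eq}) by at least $\tau\Lambda^2$.

\emph{Threshold.} Combining this with Lemma~\ref{force.lem}, (\ref{quad.eq}), and (\ref{locked.eq}), we obtain
\[
\frac{F^*-F(S_{\mathbf 1})}{\lambda\tau\delta^2}
=\min_\sigma\Big(\sum_I\sigma_I\alpha_I\Big)^2-\Big(\sum_I\alpha_I\Big)^2+o(1).
\]
A partition exists exactly when
\[
F^*\le F(S_{\mathbf 1})-\lambda\tau\delta^2\Big(\big(\textstyle\sum_I\alpha_I\big)^2-\tfrac12\Big).
\]
By Lemma~\ref{ladder.lem}, $\lambda\tau$ equals $2K_{01}/\rho-K_{02}/\rho^2$ up to an error $N^{O(1)}2^{-t/2}$. A rational within $\lambda\tau\delta^2/4$ of the threshold can therefore be computed in polynomial time.
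\end{proof}

\subsection{Classification of Topologies}
Let $b(G)$ be the sum of the degrees of the \emph{branch nodes}, those of degree at least three. Paths and rings have $b=0$. We call a class of connected graphs \emph{topological} if it is closed under taking connected subgraphs, subdividing edges, and undoing subdivisions.

\begin{theorem}\label{class.thm}
Consider the standard model with arbitrary positive rational link weights on a topological class. If $b$ is bounded on the class, $k$-leader selection can be solved in polynomial time. Otherwise it is NP-hard.
\end{theorem}
\begin{proof}
\emph{Bounded $b$.} The case $b=0$ is solved in~\cite{PMD14}. Otherwise, deleting the branch nodes leaves at most $b$ paths. Guess which branch nodes are leaders and, on each path, the first and last leader or that there is none. There are $n^{O(b)}$ guesses.

A guess determines the cost of every node except those between the first and last leader of a path. These stretches are independent. The minimum-weight path method of~\cite{PMD14} solves each of them for every budget, and a knapsack recursion distributes the remaining leaders.

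\emph{A hard spider.} Given a \textsc{Partition} instance, now set $k=m+1$, $\delta=2^{-s^2}$, and $d_i=\delta\alpha_i$. In this step $O(\cdot)$ hides factors $2^{O(s)}$, and we temporarily allow integer masses.

Take a hub of mass $k^2$ with $k$ legs. Leg $i\ge1$ has a node of mass $4k$ at resistance $x_i=1-(2k-\frac32)d_i$ from the hub, followed by a node of mass $4k+1$ at resistance $x_i'=x_i+d_i$ from the hub. Leg $0$ is one node of mass $4k$, joined to the hub by the conductance
\[
k-\frac12\sum_{i\ge1}\Big(\frac1{x_i}+\frac1{x_i'}\Big)=1+O(\delta).
\]
One leader on each leg costs $k+O(\delta)$, whereas a leg without a leader costs at least $2k$. So an optimal set has one leader on each leg.

Write $\sigma_i=1$ for the near node and $\sigma_i=-1$ for the far one. The two signatures $(A_i,B_i,c_i)$ are
\[
\Big((4k+1)d_i,\ 0,\ \frac1{x_i}\Big),\qquad
\Big(\frac{4kx_id_i}{x_i'},\ \frac{4kd_i^2}{x_i'^2},\ \frac1{x_i'}\Big).
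\]
Moving the leader from the far node to the near one raises both $A_i+B_i/k$ and $c_i$ by $d_i+4(k-1)d_i^2+O(\delta^3)$. The total conductance at the hub is $c=k+\frac\delta2\sum_i\sigma_i\alpha_i+O(\delta^2)$. Therefore, for constants $F_1$ and $F_2$,
\begin{align*}
F&=\sum_iA_i+\frac{k^2+\sum_iB_i}{c}=F_1+c+\frac{k^2}{c}+O(\delta^3)\\
&=F_2+\frac{\delta^2}{4k}\Big(\sum_i\sigma_i\alpha_i\Big)^2+O(\delta^3).
\end{align*}
An optimal set thus yields a best partition.

\emph{Unbounded $b$.} A graph with $\ell$ leaves and $z=|E|-n+1$ has $b\le6(\ell+z)$. Subdivide each of the $z$ edges outside a spanning tree and delete one of its halves. This gives a tree in the class with at least $\ell+z$ leaves. A tree with many leaves has a node of high degree or a path through many branch nodes. So the class contains all stars, or all caterpillars whose internal nodes have degree three.

Take such a tree with $k$ leaves and $h$ internal nodes, and give its internal edges resistance zero. Multiply all masses of the spider by $h$. Subdivide the pendant edges to form the legs, representing a mass $w$ by $w$ consecutive nodes joined by zero resistances. Begin one leg with $(k^2-1)h$ further nodes at zero resistance from the hub.

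Finally, replace each zero resistance by $\eps$. By Cramer's rule, each $F(S)$ is a rational function of $\eps$ of polynomial degree and coefficient length, and it tends to $h$ times the corresponding cost on the spider as $\eps\to0$. A choice $\eps=2^{-s^{O(1)}}$ therefore preserves the gap.
\end{proof}

\section{Conclusion}\label{conclusion.sec}
For worst-case weights and topological classes, the one-dimensional method of~\cite{PMD14}, with a bounded number of guesses, reaches every tractable case unless P${}={}$NP. A small random perturbation changes the picture. With perturbed link weights, every tree can be solved exactly in polynomial time with high probability. With perturbed disturbance intensities or leader gains, so can every network of fixed treewidth.

We have not proved the corresponding statement for perturbed link weights at treewidth two or more. Lemma~\ref{separate.lem} fails there: on a ring of $2k$ unit links, the two alternating leader sets are both optimal and have the same gradient. The polynomials in Theorem~\ref{main.thm} also have high degree, and we make no claim about practical running times.

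\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{tuner.lem}}
Let $g(r)=Nr/(N+r)$. The resistance to ground seen outward from $j_{i-1}$ is $r_i=d_i+g(r_{i+1})$, where $r_{t+1}=\infty$ and $g(\infty)=N$.

Start from $\hat r_1=1/\hat c$, and put
\[
d_i=\lfloor\hat r_i-2N/3\rfloor,\qquad \hat r_{i+1}=g^{-1}(\hat r_i-d_i).
\]
The map $g$ takes $[2N,3N]$ onto $[2N/3,3N/4]$, an interval of length more than $1$. By induction, $\hat r_i\in[2N,3N]$ and $d_i\in[N,3N]$, and hence $r_i\in[N,4N]$. Since $g'\le1/4$ on $[N,\infty)$ and $|r_t-\hat r_t|\le N$, we get $|r_1-\hat r_1|\le4^{1-t}N$. This gives the bound on $c=1/r_1$.

Now hold the root at potential $1$. Lumps carry no current, so the potentials do not depend on the $b_i$. From $j_{i-1}$ to $j_i$ the potential is multiplied by $g(r_{i+1})/r_i\in[1/8,1/2]$. Let $\theta_i$ be the squared potential at the node following $j_{i-1}$. Then
\[
\theta_1=1-O(1/N),\quad \theta_i\le100\,\theta_{i+1},\quad \theta_t\le4^{1-t}.
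\]
We have $B=B_0+\sum_ib_i\theta_i$, where
\[
0\le B_0\le\sum_i4^{1-i}(4N+M/N^2)\le7N .
\]
Choose $b_1,b_2,\ldots$ in turn, each as large as possible without exceeding $\hat B$. Then $b_1=M+O(N^2)$, all later $b_i$ are at most $100$, and the final error is below $\theta_t$. All numbers involved have polynomial bit length.

\subsection{Proof of Lemma~\ref{force.lem}}
Call the nodes in lumps of size $M+O(N^2)$ \emph{heavy}. They form $k$ clusters, with three lumps for each anchor and four for each switch. Each cluster lies within distance $D=O(\log N)$ of its center. There are $O(kN)$ other nodes.

Centers are at least $2N$ apart. At distance less than $N$ from a center, the tree consists of its cluster and at most three paths leaving the center. For a cluster $U$, let $m_U(y)$ be the sum of the distances from its nodes to $y$, and let $m_U^*$ be the value at the center.

The function $m_U$ is convex along paths. For an anchor, every step away from the center increases it by at least $M$. For a switch, it is $m_U^*+O(N^2)$ at the poles and at least $m_U^*+M$ outside $\{o,x^+,x^-\}$. Bounding each resistance by the distance to a nearest leader gives
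\begin{equation}\label{upper.eq}
F(S_\sigma)\le\sum_Um_U^*+O(kN^2)=O(kM\log N).
\end{equation}
Let $S$ be an optimal set.

\emph{Each cluster has one leader.} Suppose no leader is within distance $k^2$ of some center. Short together the nodes within distance $D$ of it, and ground those at distance at least $k^2$. This shows that each node of the cluster has $\Omega\ge(k^2-D)/3$, which contradicts (\ref{upper.eq}). So $S$ consists of one node $y_U$ within distance $k^2$ of each center.

\emph{This leader is a center or a pole.} Let $v\in U$ be at distance $d\le2k^2$ from $y_U$. The effective conductance from $v$ to the other leaders is at most $4/N$. Effective conductance to a union of sets is at most the sum of the conductances to the sets, as one sees by taking the minimum of the potentials. Hence
\[
\Omega(v,S)\ge\frac{d}{1+4d/N}\ge d-\frac{16k^4}{N}.
\]
Summing gives $F(S)\ge\sum_Um_U(y_U)-O(Mk^5/N)$. Both $Mk^5/N$ and $kN^2$ are $o(M)$. By (\ref{upper.eq}), every anchor has its leader at its center, and every switch has its leader in $\{o,x^+,x^-\}$.

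\emph{No switch center is a leader.} Suppose $o\in S$, and eliminate all nodes other than $x^-,o,x^+$. The poles receive shunts $c_\pm=\Theta(1/N)$ and total masses $w_\pm=\Theta(M)$.

To bound the total mass $w_0$ at $o$, hold $o$ at potential $1$. The current toward the spine is at most $1/N$, so every edge on that side has potential drop at most $1/N$. Every heavy lump there hangs within distance three of a leader. Thus $w_0=O(kN+kM/N^2)=O(kN)$.

With the leader at $o$, the three nodes cost $\sum_\pm w_\pm/(1+c_\pm)$. With the leader at $x^\mp$, they cost at most $w_0+2w_\pm/(1+2c_\pm)$. Averaged over the two poles, the saving is at least
\[
\sum_\pm\frac{w_\pm c_\pm}{(1+c_\pm)(1+2c_\pm)}-w_0=\Theta(N^2)-O(kN)>0 .
\]
This contradicts optimality.

\subsection{Proof of Lemma~\ref{ladder.lem}}
We compare the nominal ladder with its two-sided infinite extension. In both, a unit injection at $q_i$ produces potentials at most $2$. These fall by a factor of at least two from each spine node to the next one outward.

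For $0\le i\le2s^2$, the difference of the two potentials satisfies the homogeneous network equations except at $p_{\pm t}$, where it is $O(2^{-t/2})$. By the maximum principle it is $O(2^{-t/2})$ on the whole finite ladder. Summing against the masses, and using $\Gamma_{ii}\ge1/3$, shows that the two values of $K_{ij}$ differ by at most $N^{O(1)}2^{-t/2}$. It remains to compute $K_{ij}$ on the infinite ladder.

Each rung has the same rational resistance $r_0\in[N,N+1]$ to ground. Spine potentials therefore decay by the factor $\zeta<1$ given by
\[
\zeta+1/\zeta=2+10N/r_0\in[11,12].
\]
Put $\rho=\zeta^2$. For nodes $u$ and $v$, define
\[
\chi_{uv}=\frac{\Gamma_{uv}^2}{\Gamma_{uu}\Gamma_{vv}},\qquad
T_{uv}=\frac{2H_{uv}}{\Gamma_{uv}}-\frac{H_{uu}}{\Gamma_{uu}}-\frac{H_{vv}}{\Gamma_{vv}} .
\]
If $y$ lies on the path from $u$ to $v$, then $\Gamma^y_{uv}=0$, and (\ref{ground.eq}) gives $\chi_{uv}=\chi_{uy}\chi_{yv}$. This remains true after adding a shunt $\eps w_x$ at every node $x$. At $\eps=0$ the derivative of $\Gamma$ is $-H$, so the derivative of $-\log\chi$ is $T$. Hence $T_{uv}=T_{uy}+T_{yv}$.

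Since $\chi_{p_0p_1}=\rho$, for $d=j-i>0$ we obtain
\begin{align*}
K_{ij}&=\tfrac12\Gamma_{ij}^2T_{q_iq_j}\\
&=\tfrac12\Gamma_{q_0q_0}^2\chi_{q_0p_0}^2\,\rho^d\,(2T_{q_0p_0}+d\,T_{p_0p_1}).
\end{align*}
This is $\lambda J(d)$ with $\tau=2T_{q_0p_0}/T_{p_0p_1}$ and $\lambda=\frac12\Gamma_{q_0q_0}^2\chi_{q_0p_0}^2T_{p_0p_1}$.

It remains to bound these numbers. For $u\ne v$, (\ref{ground.eq}) gives
\[
\frac{H_{uv}}{\Gamma_{uv}}-\frac{H_{vv}}{\Gamma_{vv}}
=\sum_yw_y\frac{\Gamma_{yv}}{\Gamma_{uv}}\Gamma^v_{yu}\ge w_u\Gamma^v_{uu}\ge\frac13,
\]
because the total conductance at each node is at most $3$. So $T_{uv}\ge2/3$. On the nodes $q_0,p_0,p_1$, all entries of $\Gamma$ and $H$ are at most $N^{O(1)}$. The entries of $\Gamma$ there are also at least $N^{-O(1)}$, since diagonal entries are at least $1/3$ and a potential falls by a factor $O(N)$ from $p_0$ to $q_0$. The bounds on $\lambda$ and $\tau$ follow.

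\end{document}
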